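\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Hardness of Testing for Low-Rank Explanations of\\ Mixed Strategy Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observed play has a computationally plausible explanation if it is equilibrium play in a bimatrix game of low rank. Barman, Bhaskar, Echenique and Wierman gave sufficient conditions for such an explanation to exist. We show that its existence is NP-hard to test, even in a very coarse sense. The input is a list of mixed-strategy pairs over $n$ actions, with exact rational probabilities written in binary. For every fixed $\varepsilon>0$, it is NP-hard to distinguish data explained by a game $(A,B)$ with $\rank(A+B)\le1$ from rationalizable data whose explanations all have $\rank(A+B)\ge n^{1-\varepsilon}$. For the player rank $\min\{\rank A,\rank B\}$, it is NP-hard to distinguish $3$ from $n^{1-\varepsilon}$, and $2$ from $n^{1/6}$. Zero-sum explanations and explanations of player rank one can be detected in polynomial time, so these results locate the threshold of testability for both notions of rank. For $\rank(A+B)$, a gap of $1$ versus $n^{1/10}$ remains NP-hard when each player's observed strategies are linearly independent.
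\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a two-player game is PPAD-complete~\cite{CDT}. How much this should worry an empirical economist is less clear. She sees choices rather than payoffs, and she may explain those choices by any game that fits them. If one such game is easy to solve, her explanation asks nothing unreasonable of the players. Echenique, Golovin and Wierman~\cite{EGW} introduced this point of view, and showed that in consumer theory an easy explanation exists whenever any explanation does.

Barman, Bhaskar, Echenique and Wierman~\cite{BBEW} carried the program to mixed strategies in bimatrix games $(A,B)$. Two notions of rank give efficient algorithms here. An equilibrium can be found in polynomial time if the \emph{player rank} $\min\{\rank A,\rank B\}$ is constant~\cite{LMM,GJM}, or if the \emph{game rank} $\rank(A+B)$ is at most one~\cite{AGMSS}. Barman et al.\ show that a linear program decides whether a data set has any explanation. They bound the player rank that is needed by the dimension of the observations and, for generic data, by their support size or chromatic number. They also give data sets that need nearly full rank.

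Their stated aim is to test whether behavior has a tractable explanation. Sufficient conditions supply only part of a test, since a data set that fails them may still have a very simple explanation. In consumer theory, Afriat's theorem~\cite{Afriat} gives a condition that is necessary, sufficient and easy to check. We therefore ask: \emph{can one tell from the data, even roughly, whether a low-rank explanation exists?}

We show that one cannot do so efficiently unless $\mathrm P=\mathrm{NP}$. The players may be in a rank-one game, which is solvable in polynomial time, while the observer cannot distinguish their behavior from behavior that requires almost full rank. The hardness is the observer's. We make no claim that equilibria of the high-rank explanations are hard to compute.

\paragraph{Summary of results.}
Let $n$ be the number of actions of each player, and fix $\varepsilon>0$. The table describes the problem of finding the least rank of an explanation. Probabilities are exact and written in binary. All reductions are deterministic and produce rationalizable data.

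\begin{center}
\begin{tabular}{l|l|l}
 & Polynomial time & NP-hard to distinguish\\ \hline
Game rank & $0$ & $\le1$ from $\ge n^{1-\varepsilon}$ (Theorem~\ref{thm:game})\\
 & & $\le1$ from $\ge n^{1/10}$, generic data (Theorem~\ref{thm:generic})\\ \hline
Player rank & $\le1$ & $\le3$ from $\ge n^{1-\varepsilon}$ (Theorem~\ref{thm:three})\\
 & & $\le2$ from $\ge n^{1/6}$ (Theorem~\ref{thm:two})
\end{tabular}
\end{center}

Every explanation has rank at most $n$, so the exponents in Theorems~\ref{thm:game} and~\ref{thm:three} are optimal up to $\varepsilon$. For both notions of rank, polynomial-factor hardness begins at the first value that linear programming does not handle.

The proofs start from a rank gap for partially specified matrices (Lemma~\ref{lem:gap}). Equilibrium data, however, can only compare the payoffs of actions against a common strategy, and the data must be written down without knowing the low-rank game that explains them. Each theorem needs its own construction to meet these restrictions at the smallest ranks. For player rank two and for generic data, we prove a geometric statement along the way: it is hard to distinguish a family of cones that are all met by one plane from a family that no low-dimensional subspace meets (Lemma~\ref{lem:cones}).

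\paragraph{Related work.}
The closest work is~\cite{BBEW}, whose model we use unchanged. The same authors study game rank for pure choices in subgames~\cite{BBEWpure}. We know of no earlier hardness result, exact or approximate, for the least rank of an explanation of mixed play. Kalyanaraman and Umans~\cite{KU} show that rationalizability itself is NP-hard for matchings. In our setting rationalizability is easy, and the difficulty comes from the rank requirement. Work on inverse game theory describes or estimates the set of payoffs consistent with play~\cite{ZCL,BPBC}; we ask for its member of least rank.

For matrix problems, Hardt et al.~\cite{HMRW} and Chawin and Haviv~\cite{CH} prove hardness of low-rank completion with gaps between constant ranks. Guruswami, Ren and Tang~\cite{GRT} consider matrix subspaces over finite fields of characteristic two that contain a rank-one matrix. They obtain every constant gap if $\mathrm P\ne\mathrm{NP}$, and the gap $n^{c/\log\log n}$ if NP has no subexponential algorithms. These results do not give the gap we need, so we prove Lemma~\ref{lem:gap} directly.

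Like~\cite{GRT}, we encode a solution as a rank-one moment matrix. Our analysis uses the classical correspondence of Prony and Kronecker between low-rank Hankel matrices and rational functions. To our recollection, reconstruction from power sums also appears in recent work of OpenAI on the closest vector problem; we use no result from that work.

\section{Preliminaries}

\textbf{Bimatrix games.}
A game is a pair $(A,B)$ of real $n\times n$ matrices. We write $\Delta^n$ for the set of distributions on $[n]$, $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, and $A_i$ for the $i$th row of $A$. Following~\cite{BBEW}, a pair $(x,y)\in\Delta^n\times\Delta^n$ is a \emph{strict Nash equilibrium} if
\[
\Supp(x)=\argmax_i\,(Ay)_i\qquad\text{and}\qquad \Supp(y)=\argmax_j\,(x^TB)_j .
\]
Such equilibria are also called quasi-strict.

\medskip\noindent\textbf{Observed behavior.}
A data set $\D=\{(x_k,y_k)\}_k$ is a finite list of rational mixed-strategy pairs. It is \emph{generic} if the $x_k$ are linearly independent and the $y_k$ are linearly independent. This is the property used under that name in~\cite{BBEW}.

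\begin{definition}[Rationalization]
A game \emph{rationalizes} $\D$ if every observation is a strict Nash equilibrium of it. For rationalizable $\D$, let $\pr(\D)$ and $\gr(\D)$ be the least player rank and the least game rank of a rationalization.
\end{definition}

\noindent\textbf{The source of hardness.}
A list $a=(a_1,\dots,a_N)$ of positive integers is \emph{balanced} if $\sum_i\pm a_i=0$ for some choice of signs. Deciding this is the NP-complete problem \textsc{Partition}~\cite{Karp}. We write $\nu$ for the binary length of $a$. Throughout, $\nu$ and $n$ may be assumed to exceed any fixed constant.

\section{Warmup Result: The Ranks That Can Be Tested}

The conditions for a strict equilibrium are linear equations and strict linear inequalities in the payoffs. Hence rationalizability is decidable in polynomial time, also under additional linear constraints~\cite[Section~3]{BBEW}. This settles the lowest ranks.

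\begin{proposition}\label{prop:easy}
One can decide in polynomial time whether $\gr(\D)=0$, and whether $\pr(\D)\le1$.
\end{proposition}

\begin{proof}
For the first claim, add the constraint $A+B=0$.

For the second, the conditions on $A$ and on $B$ are separate. After checking rationalizability, it therefore suffices to treat one player, say the row player. If $A=uw^T$, the best responses to $y$ are the maximizers of $u$, the minimizers of $u$, or all of $[n]$, according to the sign of $w^Ty$. So two conditions are necessary. The supports $\Supp(x_k)\ne[n]$ must take at most two values $S_+$ and $S_-$, which are disjoint. Also, some $w$ must make $w^Ty_k$ positive, negative or zero according as $\Supp(x_k)$ is $S_+$, $S_-$ or $[n]$. The second condition is a linear program. The conditions are sufficient: take $u$ equal to $1$ on $S_+$, to $-1$ on $S_-$, and to $0$ elsewhere.
\end{proof}

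\section{Main Results: Hardness of Testing for Low Rank}

All our reductions pass through the following object.

\begin{definition}[Template]
A \emph{template} with parameters $(p,q,d)$ consists of a set $\Omega\subseteq[p]\times[q]$ and a vector $\ell_{ij}\in\mathbb Q^d$ for each $(i,j)\in\Omega$. A matrix $M\in\R^{p\times q}$ is a \emph{realization} if there is a strictly positive $\alpha\in\R^d$ such that $M_{ij}=\ell_{ij}^T\alpha$ for all $(i,j)\in\Omega$.
\end{definition}

\begin{lemma}\label{lem:gap}
Given $a$ and an integer $r\ge2$, one can construct in time $\mathrm{poly}(\nu,r)$ a template with $p\ge3$ and $p,q,d=O(r\nu^3\log^2r)$ such that:
\begin{enumerate}
\item[(i)] if $a$ is balanced, there is a realization $uw^T$ with $0<u_1<\dots<u_p<1$;
\item[(ii)] otherwise, every realization has rank greater than $r$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{s.lb}. For fixed $\varepsilon\in(0,1)$, the choice $r=\nu^{\lceil4/\varepsilon\rceil}$ keeps the running time polynomial and ensures that
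\begin{equation}\label{eq:size}
n=O(p+q+d)\quad\Longrightarrow\quad r\ge n^{1-\varepsilon}.
\end{equation}

We need not verify that our data sets are rationalizable when $a$ is unbalanced. The reduction can check this by linear programming. If the check fails, it outputs instead the rationalizable data set of~\cite[Theorem~6]{BBEW} for the same $n$. The proof of that theorem shows that in every rationalization $A$ and $B$ are each an invertible matrix plus a matrix of rank at most one, and that $\rank(A+B)\ge n-2$.

\subsection{Explanations with Game Rank One}

\begin{theorem}\label{thm:game}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish rationalizable data sets with $\gr(\D)\le1$ from those with $\gr(\D)\ge n^{1-\varepsilon}$.
\end{theorem}

The data will force a realization into a block of $A$, and force the rows of $B$ to be constant on that block. The difficulty is to make all observations strict equilibria of a single rank-one game. The equilibria of such a game are ordered by one real parameter~\cite{AGMSS}. We give each row of the template its own value $\lambda_i$ of that parameter, and its own action for each player.

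\begin{proof}
Take the template of Lemma~\ref{lem:gap}, with $r$ as in~\eqref{eq:size}.

\emph{The data.} The set of columns is a disjoint union $J=Q\sqcup V\sqcup C\sqcup\{*\}$. Here $Q$ indexes the $q$ columns of the template, $V$ indexes the $d$ coordinates of $\alpha$, and $C=\{c_1,\dots,c_p\}$. Let $y^*$ be uniform on $Q\cup\{*\}$, and let $y^j=(\one+e_j)/(|J|+1)$ for $j\in V\cup C$. The vectors
\begin{equation}\label{eq:basis}
y^*,\qquad e_j\ \ (j\in Q),\qquad y^j\ \ (j\in V\cup C)
\end{equation}
form a basis of $\R^J$. For $(i,j)\in\Omega$ put
\[
h_{ij}=(e_j-y^*)-\sum_{v\in V}(\ell_{ij})_v\,(y^v-y^*).
\]
The coordinates of $h_{ij}$ sum to zero. Fix a rational $\delta>0$ such that all vectors $y^{c_i}+\delta h_{ij}$ are strictly positive.

The rows are $0,1,\dots,p$, their copies $0',1',\dots,p'$, and one further row $\circ$. Let $I_*=\{0,1,\dots,p,0',\circ\}$. There are three kinds of observations.
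\begin{enumerate}
\item[(a)] For each $v\in V$: the uniform distribution on $[p]\cup\{0'\}$, paired with $y^v$.
\item[(b)] For each $i\in[p]$: the uniform distribution on $\{0,i,i'\}$, paired with $y^{c_i}$ and with $y^{c_i}+\delta h_{ij}$ for each $j$ such that $(i,j)\in\Omega$.
\item[(c)] The pairs $(x,y^*)$, where $x$ runs over a basis of $\R^{I_*}$ consisting of distributions with support $I_*$.
\end{enumerate}
To make the game square, give one player extra actions that are never played. This does not change $\gr$. Deleting such actions cannot raise the rank, and they can be added as strictly dominated actions whose two payoffs sum to zero. Thus $n=O(p+q+d)$.

\emph{Unbalanced $a$.} Let $(A,B)$ be a rationalization and put $D_i=A_i-A_0$ for $i\in[p]$. By (c), $D_iy^*=0$. By (a), $D_iy^v$ is a positive number $\alpha_v$ that does not depend on $i$. By (b), $D_ih_{ij}=0$, that is, $D_ie_j=\ell_{ij}^T\alpha$ for $(i,j)\in\Omega$. So $M=(D_ie_j)_{i\in[p],j\in Q}$ is a realization. By (c) again, each of the rows $B_0,\dots,B_p$ is constant on $Q$. Hence the differences $(A+B)_i-(A+B)_0$, restricted to $Q$, form $M$ plus a matrix of rank at most one. Therefore $\rank(A+B)\ge r\ge n^{1-\varepsilon}$.

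\emph{Balanced $a$.} Let $uw^T$ be the realization in Lemma~\ref{lem:gap}(i), with positive vector $\alpha$. Define row vectors $f,g,\phi_1,\dots,\phi_p$ by their values on the basis~\eqref{eq:basis}:
\[
fy^v=\alpha_v\ \ (v\in V),\qquad ge_j=w_j\ \ (j\in Q),\qquad \phi_iy^{c_i}=1,
\]
with all other values zero. The numbers $\lambda_i=u_i/(1-u_i)$ are positive and distinct. Fix $T>\delta\max_j|w_j|$. We will choose large constants $H,H',H''$, in this order. Let $\chi$ be the indicator row vector of $V\cup C$, and put
\[
\pi_i=H\lambda_i^2/2,\qquad z=f+g+H\sum_k\lambda_k\phi_k .
\]
Define $A$ and a column vector $\hat u$ as follows, where $i\in[p]$:
\begin{align*}
A_0&=-f+\textstyle\sum_k\pi_k\phi_k, & \hat u_0&=0,\\
A_i&=u_ig+\textstyle\sum_k\pi_k\phi_k-T\sum_{k\ne i}\phi_k, & \hat u_i&=u_i,\\
A_{i'}&=3(\lambda_iz-\pi_i\one^T)-A_0-A_i, & \hat u_{i'}&=3\lambda_i-u_i,\\
A_{0'}&=-\textstyle\sum_{k\in[p]}A_k, & \hat u_{0'}&=-\textstyle\sum_{k\in[p]}u_k,\\
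A_\circ&=-H''z+H'\chi, & \hat u_\circ&=-H''.
\end{align*}
Set $B=\hat uz-A$, so that the game rank is at most one.

We first check the row player's best responses, leaving row $\circ$ aside. Against $y^v$, the rows in $[p]\cup\{0'\}$ earn $0$, row $0$ earns $-\alpha_v$, and row $i'$ earns $-3\pi_i+O(1)$. Here and below, $O(1)$ is bounded as $H\to\infty$. Against $y^*$, the rows $0,\dots,p,0'$ earn $0$ and row $i'$ earns $-3\pi_i$.

Now let $y=y^{c_i}+\delta h_{ij}$; for $y=y^{c_i}$, replace $w_j$ by $0$ in what follows. We have $fh_{ij}=-u_iw_j$, $gh_{ij}=w_j$ and $\phi_kh_{ij}=0$. Hence $zy=H\lambda_i+\delta(1-u_i)w_j$ and
\[
A_0y=A_iy=\lambda_izy-\pi_i=A_{i'}y=\pi_i+\delta u_iw_j .
\]
For $k\in[p]\setminus\{i\}$ we get
\[
A_ky=\pi_i-T+\delta u_kw_j,\qquad A_{k'}y=\pi_i-\tfrac32H(\lambda_i-\lambda_k)^2+O(1),
\]
and $A_{0'}y=-p\pi_i+O(1)$. Fix $H$ large. Then the best rows other than $\circ$ are the required ones in every observation, and $zy>0$ in (a) and (b).

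Next consider the column player. In (a) we have $x^TB=0$, and in (b) we have $x^TB=\pi_i\one^T$. So all columns are best responses, as required. The rows $B_0,\dots,B_p,B_{0'}$ vanish on $y^*$ and on $e_j$ for $j\in Q$, and hence on all columns in $Q\cup\{*\}$. Also $B_\circ=-H'\chi$. So for large $H'$ the best responses in (c) are exactly $Q\cup\{*\}$.

Finally, $A_\circ y^*=0$, so $\circ$ is a best response in (c). Since $zy>0$ in (a) and (b), a large $H''$ makes $\circ$ strictly inferior there. This choice does not affect $B$.
\end{proof}

\subsection{Explanations with Player Rank Three}

We turn to the notion of rank on which~\cite{BBEW} is based.

\begin{theorem}\label{thm:three}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish data sets rationalized by a symmetric game $(A,A^T)$ with $\rank A\le3$ from rationalizable data sets with $\pr(\D)\ge n^{1-\varepsilon}$ and $\gr(\D)\ge n^{1-\varepsilon}$.
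\end{theorem}

The key step is to simulate choice from a restricted menu of actions. This costs nothing in rank when the menus are faces of a polytope.

A \emph{menu system} consists of a finite set $I$, a dimension $D$, a family $\mathcal F$ of nonempty subsets of $I$ that covers $I$, and a list of \emph{tests} $(F,h,G)$. In each test, $F\in\mathcal F$, $h\in\mathbb Q^D$ and $\emptyset\ne G\subseteq F$. The members of $\mathcal F$ are the \emph{menus}. A \emph{solution} is a family of vectors $v_i\in\R^D$, $i\in I$, with $\argmax_{i\in F}v_i^Th=G$ for every test. Its \emph{dimension} is that of its affine hull.

A solution is \emph{$k$-convex} if $v_i=\Phi b_i$ for a linear map $\Phi$ and points $b_i\in\R^k$ with the following properties. The convex hull $P$ of the $b_i$ has dimension $k$. Each menu is the set of all indices $i$ for which $b_i$ lies on a certain face of $P$. Some facet of $P$ is contained in none of these faces.

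\begin{lemma}\label{lem:menu}
From a menu system one can construct in polynomial time a data set with $n=|I|+D+|\mathcal F|$ such that:
\begin{enumerate}
\item[(i)] a $k$-convex solution gives a rationalization $(A,A^T)$ with $\rank A\le k$;
\item[(ii)] a rationalization $(A,B)$ gives a solution of dimension at most
\[
\min\{\rank A,\ \rank B,\ \rank(A+B)+1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Add the test $(F,0,F)$ for every menu $F$. Let $J=[D]\sqcup\mathcal F$, and give both players the action set $I\sqcup J$. Write $\one_J$ for the indicator of $J$. Fix a rational $\delta>0$ with $\delta\|h\|_\infty<1$ for all tests. For a test $(F,h,G)$, let $y$ be the distribution proportional to $\one_J+e_F+\delta h$; its support is $J$. Let $x$ run over a basis of $\R^G$ consisting of distributions with support $G$. Include both $(x,y)$ and $(y,x)$ in the data.

(i) Let $\eta_F\in\R^k$ be a direction maximized over $P$ exactly on the face of $F$. The vectors $e_j$ for $j\in[D]$ and $\one_J+e_F$ for $F\in\mathcal F$ form a basis of $\R^J$. Define a linear map $\Psi:\R^J\to\R^k$ by $\Psi h=\Phi^Th$ for $h\in\R^D$ and $\Psi(\one_J+e_F)=H\eta_F$. Then
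\[
b_i^T\Psi(\one_J+e_F+\delta h)=H\,b_i^T\eta_F+\delta\,v_i^Th .
\]
For large $H$, the maximizers over $i\in I$ are exactly $G$, for every test.

The barycenter of the unused facet is strictly suboptimal in each of these finitely many directions. Move it slightly along the outer normal $\eta_*$ of that facet. The resulting point $b_*$ is still strictly suboptimal in these directions, and $b_*^T\eta_*>b_i^T\eta_*$ for all $i\in I$. Put $b_j=b_*$ for $j\in J$, and extend $\Psi$ by $\Psi e_i=\eta_*$ for $i\in I$. The matrix $A_{ij}=b_i^T\Psi e_j$ has rank at most $k$. Under $A$, the best responses to $y$ are $G$ and the best responses to $x$ are $J$. So $(A,A^T)$ rationalizes the data.

(ii) Let $v_i=(A_{ij})_{j\in[D]}$. The rows in $F$ tie against $\one_J+e_F$. Against $y$ they are therefore ordered by $v_i^Th$, and $(v_i)$ is a solution of dimension at most $\rank A$. The data are symmetric, so the same argument applies to $B^T$. Finally, the strategies $x$ span $\R^I$, and each makes the column player indifferent on $J$. Thus $B_i$ is constant on $J$ for every $i\in I$, and the $v_i$ span a space of dimension at most $\rank(A+B)+1$.
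\end{proof}

Theorem~\ref{thm:three} follows by taking $P$ to be a pyramid.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take the template of Lemma~\ref{lem:gap}, with $r$ as in~\eqref{eq:size}. Let $I=\{0,\dots,p\}$ and $\R^D=\R^d\times\R^q$. The menus are $[p]$ and the pairs $\{0,i\}$. For $k\in[d]$ and $(i,j)\in\Omega$, the tests are
\[
\big([p],(e_k,0),[p]\big),\qquad \big(\{0,1\},(e_k,0),\{1\}\big),\qquad \big(\{0,i\},(-\ell_{ij},e_j),\{0,i\}\big).
\]
They say that $v_i-v_0=(\alpha,M_i)$ for one positive $\alpha$ and a corresponding realization $M$. If $a$ is unbalanced, every solution thus has dimension greater than $r$. Lemma~\ref{lem:menu}(ii) shows that both ranks are at least $r\ge n^{1-\varepsilon}$.

If $a$ is balanced, take $b_0=0$, $b_i=(1,u_i,u_i^2)$ and $\Phi(s_1,s_2,s_3)=(s_1\alpha,s_2w)$. The points $b_1,\dots,b_p$ are the vertices of a polygon, and $P$ is the pyramid over it with apex $b_0$. The menus are its base and its edges through the apex. The side facets are unused, so this solution is $3$-convex and Lemma~\ref{lem:menu}(i) applies.
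\end{proof}

\subsection{Explanations with Player Rank Two}

One value remains between Proposition~\ref{prop:easy} and Theorem~\ref{thm:three}.

\begin{theorem}\label{thm:two}
It is NP-hard to distinguish data sets rationalized by a symmetric game $(A,A^T)$ with $\rank A\le2$ from rationalizable data sets with $\pr(\D)\ge n^{1/6}$ and $\gr(\D)\ge n^{1/6}$.
\end{theorem}

The base of the pyramid forced all tests to use the same $\alpha$. A polygon has no such face, so each of its edges may use a different $\alpha$. The next lemma shows that hardness survives this freedom. Its proof adapts the principle that locally linearly dependent operators have a low-rank combination~\cite{BS}. It also uses polynomials whose exponents form a Sidon set, as in constructions of Sidon spaces~\cite{RRT}.

\begin{lemma}\label{lem:cones}
Given $a$ and $r\ge2$, one can construct in time $\mathrm{poly}(\nu,r)$ matrices $G_1,\dots,G_R\in\mathbb Q^{D\times d'}$, each with the $d'\times d'$ identity as its top block, such that $2\le R=O(r^5\nu^6\log^4r)$, $D=O(r^4\nu^6\log^4r)$, and the following hold.
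\begin{enumerate}
\item[(i)] If $a$ is balanced, there are a positive $\alpha$, vectors $f,g$, and positive numbers $\theta_t$ with $\theta_{t+1}\ge(1+\frac1{2R})\theta_t$, such that $G_t\alpha=f+\theta_tg$ for all $t$.
\item[(ii)] Otherwise, for all positive vectors $\alpha_1,\dots,\alpha_R$, the vectors $G_t\alpha_t$ span a space of dimension greater than $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gap} with parameter $r^2$. Append one unspecified column. Then fill each unspecified entry with the difference of two new positive variables. This gives a $p\times(q+1)$ matrix $M(\alpha)$ that depends linearly on $\alpha\in\R^{d'}$, where $d'\le d+2p(q+1)$. If $a$ is unbalanced, then $\rank M(\alpha)>r^2$ for every positive $\alpha$.

Choose positive integers $k_1<\dots<k_{q+1}=E=O(q^2)$ whose differences $k_j-k_{j'}$, $j\ne j'$, are all distinct. The numbers $k_j=2Pj+(j^2\bmod P)$, for a prime $P$ with $q+1<P\le2q+2$, have this property~\cite{ET}. Put $c(t)=(t^{k_1},\dots,t^{k_{q+1}})^T$ and $R=rE+1$, and define
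\[
G_t\alpha=\big(\alpha,\ M(\alpha)c(t)\big)\qquad(t\in[R]).
\]

(i) For any $H$ there is a positive $\alpha$ with $M(\alpha)=u\hat w^T$, where $\hat w=(w,H)$. Take $f=(\alpha,0)$, $g=(0,u)$ and $\theta_t=\hat w^Tc(t)=Ht^E+O(1)$. The inequalities hold for large $H$.

(ii) Suppose the span has dimension at most $r$. Let $\mathcal M$ be the span of the $\alpha_t$, and let $\mathcal V$ be the span of the $M(\alpha_t)c(t)$. Both have dimension at most $r$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and define $Z(t):\mathcal M\to\R^p$ by $Z(t)\alpha=\Pi M(\alpha)c(t)$.

In a basis of $\mathcal M$, the minors of $Z(t)$ are polynomials of degree at most $rE$. So at some $t_0\in[R]$ the rank of $Z(t_0)$ equals the rank of $Z$ over $\R(t)$. We have $Z(t_0)\alpha_{t_0}=0$. Cramer's rule, applied to a largest minor that is nonzero at $t_0$, now gives a polynomial curve $\alpha(t)$ in $\mathcal M$ with $Z(t)\alpha(t)\equiv0$ and $\alpha(t_0)=\alpha_{t_0}$. Choose a basis with distinct degrees for the span of its coordinate polynomials. This lets us write
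\[
\alpha(t)=\sum_{i=1}^{r'}\varphi_i(t)\beta_i,\qquad r'\le r,\quad\beta_i\in\mathcal M,
\]
where the $\varphi_i$ are nonzero polynomials of distinct degrees.

Call $(i,j)$ \emph{bad} if $\deg\varphi_i+k_j=\deg\varphi_{i'}+k_{j'}$ for some $i'\ne i$ and some $j'$. Each ordered pair $(i,i')$ allows at most one pair $(j,j')$, so there are at most $r(r-1)$ bad pairs. Consider the vectors $\xi\in\mathcal V^\perp$ with $\xi^TM(\beta_i)e_j=0$ for all bad $(i,j)$. They form a subspace of codimension at most $r^2$ in $\R^p$. For each such $\xi$,
\[
\sum_i\varphi_i(t)\cdot\xi^TM(\beta_i)c(t)\equiv0 .
\]
A nonzero summand has degree $\deg\varphi_i+k_j$ for a pair $(i,j)$ that is not bad. The nonzero summands thus have distinct degrees, so there are none. Hence $\xi^TM(\beta_i)=0$ for all $i$, and so $\xi^TM(\alpha_{t_0})=0$. This gives $\rank M(\alpha_{t_0})\le r^2$, a contradiction.
\end{proof}

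\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:cones} with $r=\nu^7$. Let $I=\{0,\dots,R\}$, with menus $F_t=\{t-1,t\}$. The tests are $(F_t,e_k,\{t\})$ for $k\in[d']$, and $(F_t,h,F_t)$ for $h$ in a basis of $\ker G_t^T$. They say that $v_t-v_{t-1}=G_t\alpha_t$ for a positive $\alpha_t$. If $a$ is unbalanced, every solution has dimension greater than $r$.

If $a$ is balanced, take $b_t=(t,\theta_1+\dots+\theta_t)$ and $\Phi(s_1,s_2)=s_1f+s_2g$. The $\theta_t$ increase, so $b_0,\dots,b_R$ are the consecutive vertices of a convex polygon. The menus are its edges other than the one from $b_R$ to $b_0$, and the solution is $2$-convex. Now apply Lemma~\ref{lem:menu}. Since $n=O(r^5\nu^6\log^4r)$, we have $r\ge n^{1/6}$.
\end{proof}

\subsection{Generic Observations}

The data sets above rely on linear dependencies among the observations. A generic data set has none. It is always rationalizable, because the vectors $Ay_k$ and $x_k^TB$ can be prescribed freely. Even so, its least game rank is hard to approximate.

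\begin{theorem}\label{thm:generic}
It is NP-hard to distinguish generic data sets with $\gr(\D)\le1$ from generic data sets with $\gr(\D)\ge n^{1/10}$.
\end{theorem}

Here the cones of Lemma~\ref{lem:cones} are generated by the actions that are \emph{not} played in an observation.

\begin{proof}
Apply Lemma~\ref{lem:cones} with $r=\nu^{13}$.

\emph{The data.} Let $\iota_1=(1,2,\dots,D)^T$, $\iota_2=(1,4,\dots,D^2)^T$ and $\delta=1/(20R^2)$. Choose an integer $\kappa$ such that all matrices $G_t+\kappa\one\one^T$ have positive entries. The observations are indexed by $[R]\sqcup[D]$. Form a matrix $X$ whose rows are the following vectors in $\R^R\times\R^D$:
\begin{enumerate}
\item[(1)] $(e_t,0)$ for $t\in[R]$;
\item[(2)] $(\one,e_j)$ for $j\in[D]$;
\item[(3)] $(\delta(\one-e_t),v)$ for $t\in[R]$, where $v$ runs over $\one,\iota_1,\iota_2$ and the columns of $G_t+\kappa\one\one^T$;
\item[(4)] one strictly positive row that makes all column sums equal.
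\end{enumerate}
Let $n$ be the number of rows. Then $n=O(r^9\nu^{12}\log^8r)$, so $r-4\ge n^{1/10}$. Let $x_k$ be the $k$th column of $X$, normalized to sum to one. Rows (1) and (2) show that the $x_k$ are linearly independent. Let the $y_k$ be distinct vectors of the form $(\one+e_i)/(n+1)$. They are linearly independent and have full support.

Call $s\in\R^n$ a \emph{slack vector for $k$} if it is zero on $\Supp(x_k)$ and positive elsewhere. As $s$ ranges over these vectors, $(x_l^Ts)_l$ ranges over the combinations, with strictly positive coefficients, of the rows of $X$ whose $k$th entry is zero. For $k=t\in[R]$, these are the rows (1) with index other than $t$ and the rows (3) with index $t$. For $k\in[D]$, they are all rows (1) and the rows (2) with index other than $k$.

\emph{Unbalanced $a$.} In a rationalization, $Ay_k=\pi_k\one-s_k$ for a slack vector $s_k$, and $x_l^TB=\pi'_l\one^T$. The matrix
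\[
W_{lk}=x_l^Ts_k=\pi_k+\pi'_l-x_l^T(A+B)y_k
\]
has rank at most $\rank(A+B)+2$. Modulo the span of $\one,\iota_1,\iota_2$, the last $D$ entries of its column $t\in[R]$ equal $G_t\alpha_t$ for a positive $\alpha_t$. Lemma~\ref{lem:cones}(ii) gives $\rank(A+B)+5>r$, as required.

\emph{Balanced $a$.} Take $\alpha,f,g,\theta_t$ from Lemma~\ref{lem:cones}(i). For each observation $l$, define an affine function $L_l(\mu)=\lambda_l\mu-\pi'_l$ and a point $\mu_l$ by
\begin{align*}
L_j(\mu)&=-f_j-\mu g_j-H(j\mu+j^2), & \mu_j&=-2j && (j\in[D]),\\
L_t(\mu)&=H'(\theta_t\mu-\theta_t^2/2), & \mu_t&=\theta_t && (t\in[R]).
\end{align*}
Put $\pi_k=L_k(\mu_k)$ and $W_{lk}=\pi_k-L_l(\mu_k)$, so that $W_{kk}=0$. We claim that for suitable $H$ and $H'$ there are slack vectors with $x_l^Ts_k=W_{lk}$.

For $j,k\in[D]$ we have $W_{jk}=H(j-k)^2+O(1)$. Fix $H$ so that this is positive when $j\ne k$, and then let $H'$ grow. For $k\in[D]$, use the rows (2) with coefficients $W_{jk}$. The entries $W_{tk}$ with $t\in[R]$ tend to infinity, so the rows (1) supply the remainder with positive coefficients.

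For $k=t\in[R]$ we have $\pi_t=H'\theta_t^2/2$, and the last $D$ entries of column $t$ are
\[
(G_t+\kappa\one\one^T)\alpha+(\pi_t-\kappa\one^T\alpha)\one+H\theta_t\iota_1+H\iota_2 .
\]
This prescribes positive coefficients for the rows (3), with sum $\pi_t+O(1)\le2\pi_t$. For $t'\in[R]\setminus\{t\}$ we have $|\theta_t-\theta_{t'}|\ge\theta_t/(3R)$, so
\[
W_{t't}=H'(\theta_t-\theta_{t'})^2/2\ \ge\ \pi_t/(9R^2)\ >\ 2\delta\pi_t .
\]
Again the rows (1) supply the remainder. This proves the claim.

By linear independence, choose $u$ and $w$ with $x_l^Tu=\lambda_l$ and $w^Ty_k=\mu_k$. Consider the requirements
\[
Ay_k=\pi_k\one-s_k,\qquad x_l^TA=\lambda_lw^T-\pi'_l\one^T .
\]
Both give $x_l^TAy_k=L_l(\mu_k)$. Extending $(x_l)$ and $(y_k)$ to bases therefore shows that some $A$ satisfies them. With $B=uw^T-A$ we get $x_l^TB=\pi'_l\one^T$. So $(A,B)$ rationalizes the data and has game rank at most one.
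\end{proof}

\subsection{A Common Consequence}

The theorems limit constructions, sufficient conditions and necessary conditions alike.

\begin{corollary}
Fix $\varepsilon\in(0,1)$, and consider rationalizable data sets that need not be generic.
\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a rationalization of game rank below $n^{1-\varepsilon}$ for every $\D$ with $\gr(\D)\le1$.
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, every polynomial-time computable upper bound on $\gr$ is at least $n^{1-\varepsilon}$ on infinitely many $\D$ with $\gr(\D)\le1$.
\item[(iii)] Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size, efficiently checkable certificates for $\gr(\D)>1$ covers all $\D$ with $\gr(\D)\ge n^{1-\varepsilon}$.
\end{enumerate}
The same statements hold for player rank, with $3$ in place of $1$.
\end{corollary}

\begin{proof}
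The algorithm in (i), whose output can be verified, would solve the problem in Theorem~\ref{thm:game}. So would a bound that violates (ii). The certificates in (iii) would place the complement of \textsc{Partition} in NP. For player rank, use Theorem~\ref{thm:three}.
\end{proof}

\section{A Lower Bound on the Rank of Realizations}\label{s.lb}

It remains to prove Lemma~\ref{lem:gap}. The idea is to run a check of \textsc{Partition} about $\log r$ times, and to record all choices in the decimal digits of one number. The template stores only the moments of that number. A solution gives a single point, whose Hankel matrices have rank one. Conversely, low-rank Hankel matrices describe a small set of weighted points. If $a$ is unbalanced, each point must split in every run, and the set becomes too large. The weights may be negative, so we must show that the branches cannot cancel. Bounds on the moments ensure this.

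\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\sigma=\sum_ia_i$, let $L$ be least with $2^L>2r$, and let $S=L(N+1)$. There are $S$ \emph{steps}, grouped into $L$ \emph{rounds} of $N+1$ steps. Put $\gamma_s=10^s$ and $\rho_s=(10^s-1)/9$, so that $\rho_{s+1}=\rho_s+\gamma_s$. For an integer $K$ define
\[
d=4NL(K+1),\quad \beta=2\sigma d(8\sigma)^S,\quad \eta=\beta\,(30Sr\,10^S)^{r+1}\,2^{3r+2-K},\quad \Gamma=2^{N+5}\sigma .
\]
Fix the least $K\ge7r$ with $\Gamma^L\eta<1$. Then $S=O(\nu\log r)$ and $K=O(r\nu^2\log r)$.

\medskip\noindent\emph{The template.}
A \emph{moment map} is a linear map $\Lambda$ from real polynomials of degree at most $K$ to $\R^2$. Its shift is $(T_\gamma\Lambda)(P)=\Lambda(P(z+\gamma))$. Linear maps of $\R^2$ act on the values of $\Lambda$. Let $U_b$ be the shear $(m,c)\mapsto(m,c+bm)$.

Group the $d$ positive variables into pairs, and put $\kappa=\one^T\alpha/(2\sigma d)$. For each step $s$ that is not last in its round and each $0\le k\le K$, let $\omega_{s,k}\in\R^2$ be a vector whose coordinates are the differences within two pairs of its own. Define $\Theta_s(z^k)=\rho_s^k\omega_{s,k}$. Starting from $\Lambda_1(P)=(\kappa P(0),0)$, define moment maps as follows.
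\begin{itemize}
\item If $s$ is the $i$th step of its round and $i\le N$, let $\Lambda_s^0=U_{-a_i}(\Lambda_s-\Theta_s)$ and $\Lambda_s^1=U_{a_i}\Theta_s$.
\item If $s$ is the last step of its round, write $\Lambda_s=(m,c)$ in coordinates, and let $\Lambda_s^0=(m,0)$ and $\Lambda_s^1=(c,0)$.
\item In both cases, let $\Lambda_{s+1}=\Lambda_s^0+T_{\gamma_s}\Lambda_s^1$.
\end{itemize}
For each $s\in[S]$, each $b\in\{0,1\}$ and each of the two coordinates, let $c_k$ be that coordinate of $\Lambda_s^b(z^k)$. Form the Hankel block $(c_{k+l})$, with $0\le k\le r$ and $0\le l\le K-r$. Place these $4S$ blocks along the diagonal, and leave all other entries unspecified. The specified entries are linear forms in $\alpha$ whose coefficients can be computed in time $\mathrm{poly}(\nu,r)$. Also $p,q,d=O(SK)=O(r\nu^3\log^2r)$.

\medskip\noindent\emph{Balanced $a$.}
Fix signs with $\sum_i\pm a_i=0$. At the $i$th step of each round, take $\Theta_s=\Lambda_s$ if the sign of $a_i$ is positive, and $\Theta_s=0$ otherwise. With $\kappa=1$, induction gives $\Lambda_s(P)=P(t_s)\,(1,c)$, where $0\le t_s<\rho_s$ and $c$ is the signed partial sum in the current round. In particular, $c=0$ at the last step of each round. Every coordinate $\omega$ of every $\omega_{s,k}$ has $|\omega|\le\sigma$. The pairs $2\sigma\pm\omega/2$ are therefore positive, and they give $\kappa=1$. Each block has entries $t_s^k\cdot(e\,t_s^l)$ for a constant $e$. Concatenating the left factors and the right factors gives a realization $uw^T$.

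\medskip\noindent\emph{Unbalanced $a$.}
Suppose that some realization has rank at most $r$. Rescale so that $\kappa=1$. We reach a contradiction in four stages.

\medskip\noindent\emph{1. The moments are bounded.}
Let $\|\Lambda\|_\rho=\max_k\|\Lambda(z^k)\|_\infty/\rho^k$. The binomial theorem gives $\|T_\gamma\Lambda\|_{\rho+\gamma}\le\|\Lambda\|_\rho$. Positivity of $\alpha$ gives $\|\Theta_s\|_{\rho_s}\le2\sigma d$. If $\|\Lambda_s\|_{\rho_s}\le x$ with $x\ge2\sigma d$, then $\|\Lambda_s^b\|_{\rho_s}\le4\sigma x$ and $\|\Lambda_{s+1}\|_{\rho_{s+1}}\le8\sigma x$. By induction,
\begin{equation}\label{eq:bounded}
\|\Lambda_s^b\|_{\rho_s}\le\beta\qquad\text{for all }s,b .
\end{equation}

\medskip\noindent\emph{2. The moments come from few points.}
The $r+1$ rows of each block are dependent. So there is a monic polynomial $\chi(z)=\sum_i\chi_iz^i$ of degree at most $r$ with $\sum_i\chi_ic_{i+l}=0$ for $0\le l\le K-r$. Use this recurrence to extend the first $\deg\chi$ terms to an infinite sequence $\tilde c$. Then $\tilde c_k=c_k$ for $k\le K-r$. The series $\sum_k\tilde c_kz^{-k-1}$ is the expansion at infinity of a rational function with denominator $\chi$. Let $F_s^b$ be the pair of rational functions obtained in this way from $\Lambda_s^b$, and put
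\[
F_1(z)=(1/z,0),\qquad F_{s+1}(z)=F_s^0(z)+F_s^1(z-\gamma_s).
\]
For $k\le K-r$, the coefficient of $z^{-k-1}$ in $F_s$ is $\Lambda_s(z^k)$. If $s$ begins a round or $s=S+1$, the second coordinate of $F_s$ is zero.

By construction $\Lambda_s=E_s^0\Lambda_s^0+E_s^1\Lambda_s^1$, where the maps $E_s^b$ are as follows. At the $i$th step of a round with $i\le N$, $E_s^0=U_{a_i}$ and $E_s^1=U_{-a_i}$. At the last step, $E_s^0(m,c)=(m,0)$ and $E_s^1(m,c)=(0,m)$. Each coordinate of $F_s-E_s^0F_s^0-E_s^1F_s^1$ has a denominator of degree at most $6r$ and is $O(|z|^{-(K-r)-2})$ at infinity. Since $K\ge7r$, it vanishes identically.

The roots of all the polynomials $\chi$, together with $0$, are at most $5Sr$ points. Choose $\xi\in(-1,0)$ such that the lines $\re z\in\xi+\mathbb Z$ stay at distance at least $\delta=1/(10Sr)$ from all of them. For $j\in\mathbb Z$, let $m_s(j)$ and $m_s^b(j)$ be the sums of the residues of $F_s$ and $F_s^b$ in the strip $\xi+j<\re z<\xi+j+1$. Then $m_1(0)=(1,0)$ and
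\begin{equation}\label{eq:flow}
m_s(j)=E_s^0m_s^0(j)+E_s^1m_s^1(j),\qquad m_{s+1}(j)=m_s^0(j)+m_s^1(j-\gamma_s).
\end{equation}

\medskip\noindent\emph{3. Distant strips carry almost no weight.}
We claim that
\begin{equation}\label{eq:far}
\|m_s^b(j)\|_\infty\le\eta\qquad\text{whenever }|j|\ge2\rho_s+1 .
\end{equation}
Let $F$ be one coordinate of $F_s^b$, with denominator $\chi$ and moments $c_k$. Write $\rho=\rho_s$, $K'=K-2r$ and $\hat F(z)=\sum_{k<K'}c_kz^{-k-1}$. The recurrence gives the following identity of rational functions:
\[
\chi(z)\big(F(z)-\hat F(z)\big)=z^{-K'}\sum_i\chi_i\sum_{0\le k<i}c_{K'+k}\,z^{i-k-1}.
\]
Let $z$ lie on a boundary line of strip $j$, so that $|z|\ge|\re z|\ge2\rho$. By~\eqref{eq:bounded}, the right side has modulus at most
\[
\beta(\rho/|z|)^{K'}\sum_i|\chi_i||z|^i\ \le\ \beta(\rho/|z|)^{K'}\prod_\zeta(|z|+|\zeta|),
\]
where $\zeta$ runs over the roots of $\chi$ with multiplicity. Since $|z-\zeta|\ge\delta$, we have
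\[
|z|+|\zeta|\le2|z|+|z-\zeta|\le(3|z|/\delta)\,|z-\zeta| .
\]
Dividing by $|\chi(z)|$ yields
\[
|F(z)-\hat F(z)|\le\beta(3\rho/\delta)^r(\rho/|z|)^{K-3r}\le\beta(3\rho/\delta)^r\,2^{3r+2-K}(\rho/|z|)^2 .
\]
The function $\hat F$ has no pole in the strip, and $F-\hat F$ vanishes at infinity. The integral of $(\rho/|z|)^2$ along each boundary line is at most $\pi\rho/2$. By the residue theorem, the sum of the residues has modulus at most $(\rho/2)\beta(3\rho/\delta)^r2^{3r+2-K}\le\eta$. This proves~\eqref{eq:far}.

\medskip\noindent\emph{4. Every round doubles the number of points.}
Let $J_s=\{\sum_{i=1}^{s-1}b_i\gamma_i:b_i\in\{0,1\}\}$. For $j\in J_s$ we have $0\le j<\rho_s$, and so $|j\pm\gamma_s|\ge2\rho_s+1$. Thus~\eqref{eq:flow} and~\eqref{eq:far} give
\begin{equation}\label{eq:child}
\|m_{s+1}(j+b\gamma_s)-m_s^b(j)\|_\infty\le\eta\qquad(j\in J_s,\ b\in\{0,1\}).
\end{equation}

Let $s$ begin a round, let $j\in J_s$, and write $m_s(j)=(m,0)$. For $b\in\{0,1\}^{N+1}$, call $j_b=j+\sum_ib_i\gamma_{s+i-1}$ a \emph{descendant} of $j$, and write $m_{s+N+1}(j_b)=(m_b,0)$. Apply the first equation of~\eqref{eq:flow} and then~\eqref{eq:child} at each step of the round. Fewer than $2^{N+2}$ error terms arise. Each is multiplied by a product of consecutive maps $E$, which has $\infty$-norm at most $1+\sigma\le2\sigma$. Hence
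\begin{equation}\label{eq:round}
\Big\|(m,0)-\sum_bm_b\,(x_b,y_b)\Big\|_\infty\le2^{N+3}\sigma\eta,
\end{equation}
where $(x_b,y_b)=E_s^{b_1}\cdots E_{s+N}^{b_{N+1}}(1,0)$. This vector is $(1,\sum_{i\le N}(-1)^{b_i}a_i)$ if $b_{N+1}=0$, and $(0,1)$ otherwise. Since $a$ is unbalanced, $|x_b|\le1\le|y_b|\le\sigma$ for every $b$.

Let $\tau\ge\eta$, and suppose that $|m_b|\le\tau$ for all $b$ except possibly one, say $b^*$. The second coordinate of~\eqref{eq:round} gives $|m_{b^*}|\le10\cdot2^N\sigma\tau$. The first then gives $|m|\le20\cdot2^N\sigma\tau\le\Gamma\tau$. So if $|m|>\Gamma\tau$, at least two descendants have $|m_b|>\tau$.

Distinct elements of $J_s$ have distinct descendants. We start with the weight $1>\Gamma^L\eta$ at $j=0$. After $L$ rounds there are thus at least $2^L$ strips in which the first coordinate of $F_{S+1}$ has a nonzero residue sum. But that function has at most $2r<2^L$ poles. This is the desired contradiction.

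\medskip\noindent\emph{Ordering the entries of $u$.}
Run the construction with $r+1$ in place of $r$. Add $i\zeta_j$ to each specified entry $(i,j)$, where $\zeta_j$ is the difference of two new positive variables. This changes realizations by matrices of rank at most one, so (ii) holds. If $a$ is balanced, take $\zeta=Hw$ with $H$ large. The realization becomes $((u_i+Hi)w_j)_{ij}$, whose left factor is positive and strictly increasing. Rescaling the two factors gives (i).
\end{proof}

\section{Discussion and Future Work}

\paragraph{Exact observations.}
As in~\cite{BBEW}, mixed strategies are observed exactly. Our reductions use probabilities with polynomially many bits. We have not shown that the gaps survive when probabilities are known only to inverse-polynomial accuracy, as they would be if they were estimated from samples of play.

\paragraph{Genericity.}
Theorem~\ref{thm:generic} concerns game rank only. For generic data, the least player rank depends only on the observed supports, and Theorems~\ref{thm:three} and~\ref{thm:two} do not apply. This is the setting of the support-size and chromatic-number bounds of~\cite{BBEW}. We leave open how well player rank can be approximated there.

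\paragraph{The remaining exponents.}
We have not optimized the exponents $1/6$ and $1/10$. At player rank two, the loss comes from the fact that different edges of a polygon may use different solutions. It would be interesting to know whether this allows an approximation within $n^{1-c}$ for some $c>0$. By Theorem~\ref{thm:three}, no such algorithm exists at player rank three unless $\mathrm P=\mathrm{NP}$.

\paragraph{Other notions of tractability.}
A class of games is useful for this program if the players can solve its members and an observer can test data against it. Zero-sum games and games of player rank one meet both requirements, but they explain very little. Our results show that raising either rank by one already forfeits the second requirement. Finding a broad class that meets both is a natural next step.

\begin{thebibliography}{99}\small

\bibitem{AGMSS} B.~Adsul, J.~Garg, R.~Mehta, M.~Sohoni and B.~von Stengel. Fast algorithms for rank-1 bimatrix games. \emph{Operations Research} 69:613--631, 2021.

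\bibitem{Afriat} S.~N.~Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review} 8:67--77, 1967.

\bibitem{BPBC} A.~Barbara, R.~Poiani, M.~Bernasconi and A.~Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.

\bibitem{BBEWpure} S.~Barman, U.~Bhaskar, F.~Echenique and A.~Wierman. The empirical implications of rank in bimatrix games. In \emph{EC}, 2013. arXiv:1305.3336.

\bibitem{BBEW} S.~Barman, U.~Bhaskar, F.~Echenique and A.~Wierman. On the existence of low-rank explanations for mixed strategy behavior. In \emph{WINE}, 2014. arXiv:1311.2655.

\bibitem{BS} M.~Bre\v{s}ar and P.~\v{S}emrl. On locally linearly dependent operators and derivations. \emph{Transactions of the AMS} 351:1257--1275, 1999.

\bibitem{CH} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

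\bibitem{CDT} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56(3), 2009.

\bibitem{EGW} F.~Echenique, D.~Golovin and A.~Wierman. A revealed preference approach to computational complexity in economics. In \emph{EC}, 2011.

\bibitem{ET} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society} 16:212--215, 1941.

\bibitem{GJM} J.~Garg, A.~X.~Jiang and R.~Mehta. Bilinear games: Polynomial time algorithms for rank based subclasses. In \emph{WINE}, 2011.

\bibitem{GRT} V.~Guruswami, X.~Ren and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra and B.~Weitz. Computational limits for matrix completion. In \emph{COLT}, 2014.

\bibitem{KU} S.~Kalyanaraman and C.~Umans. The complexity of rationalizing matchings. In \emph{ISAAC}, 2008.

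\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem{LMM} R.~J.~Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{RRT} R.~M.~Roth, N.~Raviv and I.~Tamo. Construction of Sidon spaces with applications to coding. \emph{IEEE Transactions on Information Theory} 64(6), 2018.

\bibitem{ZCL} J.~Ziani, V.~Chandrasekaran and K.~Ligett. Efficiently characterizing games consistent with perturbed equilibrium observations. arXiv:1603.01318, 2016.

\end{thebibliography}
\end{document}
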